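\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bt}{\beta^{(t)}}

\title{A Square Law for the Rooney Rule and Other Quotas\\ under Noisy Feedback and Large Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Rooney Rule reserves a seat on a shortlist for an underrepresented group. Celis, Hays, Mehrotra, and Vishnoi~\cite{CHMV} showed, in a model with exact feedback, that it shrinks a panel's implicit bias at a rate that does not depend on the number $n$ of candidates. This raises the hope that a small or temporary quota leads the panel to select the group in fair numbers on its own. We determine how much representation quotas can buy when feedback is noisy and the pool is large. In our model, two groups share a bounded utility distribution whose density is bounded above and below near its maximum. The panel evaluates the majority correctly, and learns a multiplicative correction for the minority by any asymptotically linear rule, such as averaging. We take limits in which the number of rounds grows and is $o(n^2/\ln^2 n)$.

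Our main result is the exact trade-off over all adaptive quota policies. To bring the group to a fraction $r$ of its fair share in expectation, a regulator who sees only head counts must mandate a fraction $r^2/2$ of that share, and an explicit sunset policy comes arbitrarily close. We also find the exact trade-off for a regulator who sees the whole history; it is never below $r^2/3$. For either regulator, parity requires mandating half of the group's fair share. Under the Rooney Rule with $\ell$ reserved seats the bias vanishes, yet the group's expected number of seats per round tends to the geometric mean of $\ell$ and the number that an unbiased panel would give it.
\end{abstract}

\section{Introduction}

A panel with an implicit bias undervalues some candidates without meaning to. The Rooney Rule responds by requiring that a shortlist of $k$ candidates, chosen out of $n$, contain a member of the underrepresented group. Its $\ell$-th order version requires $\ell$ such members. Kleinberg and Raghavan~\cite{KR} modeled the bias as a factor $\beta$ that multiplies the utilities of the group, and found conditions under which the rule improves a single selection.

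A stronger argument for the rule is that it teaches. The panel sees how the reserved candidates perform and revises its view of their group. Celis, Hays, Mehrotra, and Vishnoi~\cite{CHMV} made this argument precise. In their model the rule drives $\beta$ to $1$ at a rate independent of $n$, while an unconstrained panel learns more and more slowly as $n$ grows. In their experiment, participants under the rule went on to select more minority candidates than it required.

What a regulator ultimately wants is this last effect: seats that the panel gives voluntarily. It does not follow from $\beta\to1$. In a large pool the best candidates are nearly tied, so a very small residual bias can remove a whole group from the shortlist. Further, performance is a noisy measure of utility, and \cite{CHMV} leave noisy observations as an open direction. With noise, the panel's error never settles at zero. This leads to the following question.

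\begin{quote}
\emph{How many seats must a regulator mandate in order to obtain a given level of representation from a panel that learns from noisy feedback?}
\end{quote}

\subsection{Our contributions}

We answer this question exactly in a large-pool limit. We keep the main ingredients of \cite{CHMV}: two groups with the same bounded utility distribution, a multiplicative bias against one of them, and a panel that maximizes observed utility. We assume that the utility density is bounded above and below near its maximum. We add noise to the performance of each selected candidate. In place of one update rule, we allow any asymptotically linear one (Definition~\ref{def:regular}). Both $n$ and the number of rounds $T$ tend to infinity, and unless stated otherwise $T=o(n^2/\ln^2n)$.

Let $r$ be the expected fraction of its fair share that the group obtains, and let $f$ be the expected number of mandated seats as a fraction of the same share.

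\begin{itemize}[leftmargin=*]
\item \emph{A square law.} Over all adaptive policies that see only head counts, the least cost of representation $r$ is $f=r^2/2$ (Theorem~\ref{thm:square}). This curve does not depend on the shortlist size, the size of the group, the initial bias, the noise, or the learning rule.
\item \emph{The value of information.} We also find the exact curve for policies that see the whole history, including the panel's beliefs (Theorem~\ref{thm:informed}). This information saves at most a third of the cost, and it saves nothing at parity.
\item \emph{The Rooney Rule.} Under the $\ell$-th order rule the bias vanishes, but the expected number of seats per round tends to $\sqrt{\ell K}$, where $K$ is the number that an unbiased panel would give (Theorem~\ref{thm:rooney}). When $\ell$ is at most the group's proportional share of the shortlist, the rule is within a constant factor of the best policy.
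\item \emph{Repeal.} If quotas end after $o(n^2/\ln^2n)$ rounds, the group's share of seats over any much longer polynomial horizon tends to zero. If they end after $\omega(n^2)$ rounds, fair selection persists (Theorem~\ref{thm:repeal}).
\end{itemize}

We also analyze the Rooney Rule for panels that demand a burden of proof, where there is a phase transition at one standard error, and for Gaussian Bayesian panels that see only the total performance of the shortlist (Section~\ref{sec:gen}).

\subsection{Related work}

\paragraph{Implicit bias.} Constraints on a single biased decision are studied in \cite{KR,CMV,EGGL}. The work closest to ours is \cite{CHMV}. Its theorems concern the size of the bias under a fixed quota and exact feedback. Ours concern the composition of the shortlist under noisy feedback, and optimize over policies.

\paragraph{Long-term impact.} Whether affirmative action can be temporary is an old question; see \cite{CL,HC} for models in which workers invest in skills. Komiyama and Noda~\cite{KN} study firms that learn from noisy outcomes. They show that a minority can be underestimated forever, and that temporary subsidies or the Rooney Rule mitigate this. Their main yardstick is regret. In our regime the shortlist has nearly optimal utility whichever group fills it, so small regret per round does not imply fair representation.

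\paragraph{Learning from adaptive samples.} The mechanism behind our results is the hot stove effect~\cite{DM}: underestimates are corrected more slowly than overestimates. Denrell~\cite{Den} shows, in a two-period model, that it survives when a poor impression only reduces the sample size. Banihashem et al.~\cite{BHSS} prove learning failures for myopic agents, including the pessimistic agents that motivate our burden of proof. Random limiting shares for bandit algorithms with nearly tied arms appear in \cite{KZ,KuW}.

\paragraph{Brownian motion.} The limit law in Theorem~\ref{thm:rooney} is an affine image of the occupation law of oscillating Brownian motion~\cite{KW,Lam}. Chen, Epstein, and Zhang~\cite{CEZ} meet this process, and the geometric mean in its variance, in a bandit problem with loss aversion. Our two trade-offs reduce to sharp inequalities for stopping times, in the tradition of \cite{DS,Pes,CHO}; to our knowledge these two are new. We use the theory of Brownian motion observed through its sign~\cite{AY}, and the idea of square-root stopping boundaries~\cite{She}. The exponent in Theorem~\ref{thm:burden} and its critical point come from the study of such boundaries~\cite{BF,Bre}.

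\subsection*{Notation}

We write $x^+=\max\{x,0\}$, $x^-=\max\{-x,0\}$, and $\|X\|=(\E X^2)^{1/2}$. The symbol $\Rightarrow$ denotes convergence in distribution, and $o_P,O_P$ denote orders in probability. Throughout, $B$ is a standard Brownian motion, $Z$ is a standard normal variable, and $R$ is a Rayleigh variable: $\Pr[R>v]=e^{-v^2/2}$ for $v\ge0$, so that $\E R^2=2$.

\section{Model}\label{sec:model}

In each round a new \emph{pool} of $n$ candidates arrives and the panel selects $k$ of them. There are $\rho n$ underrepresented candidates, called $X$-candidates, and $(1-\rho)n$ others, called $Y$-candidates, where $\rho\in(0,1)$. Their latent utilities $X_i$ and $Y_j$ are independent draws from a continuous distribution $\cP$ on $(0,1]$. We assume that on some interval $[1-u_0,1]$, $\cP$ has a density bounded between two positive constants. The uniform distribution is an example.

As in \cite{KR,CHMV}, the observed utilities in round $t$ are $\bt X_i$ and $Y_j$, where $\bt\in[0,1]$ is the panel's current implicit bias.

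\subsection{Quota policies}

The panel's \emph{draft} is the set of $k$ candidates with the highest observed utilities. Let $D_t$ be the number of $X$-candidates in it. We call the draft \emph{empty} if $D_t=0$. A regulator then sets a quota $\ell_t\in\{0,\dots,k\}$, and the panel selects the shortlist of highest observed utility that has at least $\ell_t$ $X$-candidates. It therefore selects $J_t=\max\{D_t,\ell_t\}$ of them. The numbers of \emph{seats} and of \emph{mandated seats} after $t$ rounds are
\[
N_t=\sum_{s\le t}J_s\qquad\text{and}\qquad M_t=\sum_{s\le t}(J_s-D_s).
\]

A \emph{counting policy} chooses $\ell_t$ as a function of $D_1,\dots,D_t$ and private randomness. This includes every regulator who sees only the composition of past shortlists. An \emph{informed policy} may also use all latent utilities, all past performances, and the panel's beliefs. Both may depend on all parameters of the model, including the horizon $T$. Neither sees a candidate's performance before the candidate is selected. The $\ell$-th order Rooney Rule is the counting policy $\ell_t\equiv\ell$.

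The group's \emph{fair share} over $T$ rounds is $H=\lfloor\rho kT\rfloor$. We measure a policy by its representation $r$ and its cost $f$:
\begin{equation}\label{eq:rf}
r=\frac{\E[\min\{N_T,H\}]}{H},\qquad f=\frac{\E[M_T]}{H}.
\end{equation}
The minimum prevents a surplus in one outcome from offsetting exclusion in another. An unbiased panel has $r\to1$ with no quota.

\subsection{Implicit bias update model}

The panel's first impression of an $X$-candidate is $\beta_0X_i$, where $\beta_0\in(0,1]$ is unknown to it. If selected, the candidate delivers performance $X_iW$, where $W>0$ is independent noise with mean $1$. Let $W_i$ be the noise of the $i$-th $X$-candidate to be selected; these variables are i.i.d.

The ratio of performance to first impression is $W_i/\beta_0$. From $N$ such ratios the panel forms an estimate $\gamma_N>0$ of $1/\beta_0$, and multiplies its impressions by it. The remaining bias $b_N=\beta_0\gamma_N$ is a function of $W_1,\dots,W_N$. As in \cite{CHMV}, the panel never rates the $X$-candidates above the $Y$-candidates as a group, so
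\[
\bt=\min\{1,\ b_{N_{t-1}}\}.
\]
Section~\ref{sec:cap} removes this cap.

\begin{definition}[\textbf{Regular panel}]\label{def:regular}
The panel is \emph{regular} if its estimate is asymptotically linear: there are $\sigma>0$ and a function $\psi$ with $\E\psi(W)=0$ and $\E\psi(W)^2=1$ such that, almost surely,
\[
N\ln b_N=\sigma\sum_{i=1}^N\psi(W_i)+o(\sqrt N).
\]
\end{definition}

\subsection{Discussion of the model}

Regularity says that the panel learns the truth at the usual statistical rate. Here are two examples.

\emph{Averaging.} Suppose that $W$ has finite positive variance $\sigma^2$, and that the panel averages the ratios together with any prior guess of any weight. Then $b_N=(w_0+\sum_{i\le N}W_i)/(w_1+N)$ for constants $w_0,w_1>0$. This panel is regular with $\psi(w)=(w-1)/\sigma$, by Taylor expansion and the law of the iterated logarithm.

\emph{Bayesian updating.} Suppose that $\ln W_i=\sigma\xi_i-\sigma^2/2$ with $\xi_i$ standard normal. Let the prior on $\vartheta=\ln(1/\beta_0)$ have any bounded, continuous, positive density $p$, and let $\gamma_N$ be the posterior mean of $1/\beta_0$. With $\bar\xi$ the mean of $\xi_1,\dots,\xi_N$,
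\[
b_N=e^{\sigma\bar\xi}\cdot\frac{\E_Z[e^{\sigma Z/\sqrt N}\,p(\vartheta+\sigma\bar\xi+\sigma Z/\sqrt N)]}{\E_Z[p(\vartheta+\sigma\bar\xi+\sigma Z/\sqrt N)]}.
\]
By dominated convergence and $\E Z=0$, the fraction is $1+o(N^{-1/2})$ almost surely. So this panel is regular too.

\section{Theoretical results}\label{sec:results}

In all statements, $k$, $\rho$, $\cP$, the noise distribution, and the panel are fixed, while $n\to\infty$ and $T=T(n)\to\infty$. Policies may depend on $n$.

Our first result determines the best counting policy. It is the following one.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Sunset policy} (parameters $y>0$ and $L\in\mathbb N$). In round $t$, let $C_t$ be the number of $X$-candidates selected so far during the current run of empty drafts, with $C_t=0$ if $D_t>0$.
\begin{enumerate}[itemsep=0pt]
\item If $C_t\ge y\,(H-N_{t-1})$, \emph{end}: set the quota to $0$ in this and all later rounds.
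\item Otherwise, set $\ell_t=\lceil\rho k\rceil$ if the last $L$ drafts, including this one, were empty, and $\ell_t=0$ if not.
\end{enumerate}}}
\end{center}

\begin{theorem}[\textbf{Square law for counting policies}]\label{thm:square}
Suppose that the panel is regular and $T=o(n^2/\ln^2n)$.
\begin{enumerate}[label=(\alph*)]
\item Every counting policy has
\[
f\ \ge\ \frac{r^2}{2}-o(1).
\]
\item Let $r_0\in(0,1)$ and $\eps>0$. The sunset policy with $y=\frac{r_0^2}{4(1-r_0)}$ and any fixed $L$ with $(1-\rho)^{kL}\le\rho\eps$ has $r\ge r_0-o(1)$ and $f\le r_0^2/2+\eps+o(1)$.
\end{enumerate}
\end{theorem}

The sunset policy needs no knowledge of the panel or of the noise. The next result shows that such knowledge helps little. For $p,q\ge0$, define
\[
\Psi(p,q)=\E\Big[\big((\sqrt p+\sqrt q\,Z)^+\big)^2\Big].
\]

\begin{theorem}[\textbf{Exact trade-off for informed policies}]\label{thm:informed}
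Suppose that the panel is regular and $T=o(n^2)$.
\begin{enumerate}[label=(\alph*)]
\item Every informed policy has $\Psi(f,1-r)\ge\frac12-o(1)$. In particular $f\ge r^2/3-o(1)$, and if $r\to1$ then $f\ge\frac12-o(1)$.
\item For every $r_0\in(0,1)$ there are an $f_0$ with $\Psi(f_0,1-r_0)=\frac12$ and an informed policy with $r\ge r_0-o(1)$ and $f\le f_0+o(1)$.
\end{enumerate}
\end{theorem}

We next locate the Rooney Rule relative to these curves. For $1\le\ell\le k$, let
\[
K=\E\big[\max\{\ell,\mathrm{Bin}(k,\rho)\}\big]\in[\rho k,\ \rho k+\ell].
\]
This is the limiting number of seats per round that an unbiased panel gives the group under the rule.

\begin{theorem}[\textbf{Geometric mean law for the Rooney Rule}]\label{thm:rooney}
Suppose that the panel is regular, $T=o(n^2)$, and $\ell_t\equiv\ell\ge1$. Then $1-\beta^{(T)}=O_P(T^{-1/2})$, but
\[
\frac{N_T}{T}\Rightarrow\Big(\frac AK+\frac{1-A}{\ell}\Big)^{-1}
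\qquad\text{and}\qquad
\frac{\E[N_T]}{T}\to\sqrt{\ell K},
\]
where $A$ has the arcsine distribution on $[0,1]$.
\end{theorem}

Our last main result shows that the restriction on $T$ is necessary, up to logarithms.

\begin{theorem}[\textbf{When the rule can be repealed}]\label{thm:repeal}
Suppose that the panel is regular, and let $T_0=T_0(n)\ge1$.
\begin{enumerate}[label=(\alph*)]
\item Consider any informed policy whose quotas are $0$ after round $T_0=o(n^2/\ln^2n)$. If $T/T_0\to\infty$ and $T\le n^{O(1)}$, then $N_T/T\to0$ in probability.
\item Consider any informed policy whose quotas are at least $1$ up to round $T_0=\omega(n^2)$. Then, uniformly over $t>T_0$, with probability $1-o(1)$ the draft of round $t$ consists of the $k$ candidates of highest latent utility.
\end{enumerate}
\end{theorem}

\subsection{Qualitative predictions}

\paragraph{Effect of the target.} Under the best counting policy, each mandated seat yields $2/r$ seats in all. Reaching a tenth of the fair share takes mandates for $0.5\%$ of it. Reaching half takes $12.5\%$, and parity takes $50\%$.

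\paragraph{Effect of $\ell$.} For $\ell$ well below $\rho k$, doubling the group's representation requires about four times the quota. With $k=10$, $\rho=1/2$, and $\ell=1$, the group gets about $2.24$ seats per round in place of $5$.

The rule is nonetheless nearly optimal for what it achieves. Since $\min\{x,\rho k\}\ge x\rho k/K$ for $0\le x\le K$, Theorem~\ref{thm:rooney} gives $r\ge\sqrt{\ell/K}-o(1)$. Since $M_T\le\ell T$,
\[
f\ \le\ \frac{\ell}{\rho k}+o(1)\ \le\ \Big(1+\frac{\ell}{\rho k}\Big)r^2+o(1).
\]

\paragraph{Effect of $n$.} As in \cite{CHMV}, the bias under the Rooney Rule shrinks at a rate independent of $n$. The time until the rule is no longer needed, however, is about $n^2$.

\subsection{Generalizations of our theoretical results}\label{sec:gen}

\subsubsection{Generalizing to panels that can favor the group}\label{sec:cap}

If $\bt=b_{N_{t-1}}$ with no cap, then Theorems~\ref{thm:square} and~\ref{thm:informed} hold unchanged, and Theorem~\ref{thm:rooney} holds with $K=k$. The Rooney Rule then yields $\sqrt{\ell k}$ seats, which is below the proportional share exactly when $\ell<\rho^2k$.

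\subsubsection{Generalizing to random bias and a burden of proof}

Let $G,G_1,G_2,\dots$ be i.i.d.\ with a fixed distribution, independent of everything else. When $N=N_{t-1}\ge1$, let
\begin{equation}\label{eq:perturbed}
\bt=\min\big\{1,\ b_N\,e^{\sigma G_t/\sqrt N}\big\}.
\end{equation}
A standard normal $G$ models a panel that samples from its belief. The constant $G=-c$ models a panel that discounts its estimate by $c$ standard errors.

\begin{theorem}[\textbf{Phase transition at one standard error}]\label{thm:burden}
Assume the setting of Theorem~\ref{thm:rooney}, with bias given by \eqref{eq:perturbed}. Let $m(z)=\ell+(K-\ell)\Pr[z+G>0]$. Then
\[
\frac{N_T}{T}\Rightarrow\Big(\int_0^1\frac{du}{m(B_u/\sqrt u)}\Big)^{-1}.
\]
Moreover, there is a strictly increasing function $\theta\colon\R\to(0,\infty)$, with $\theta(0)=\frac12$ and $\theta(1)=1$, such that for $G=-c$, up to factors depending only on $c$,
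\[
\lim\frac{\E[N_T]}{T}\ \asymp\
\begin{cases}
\ell^{\theta(c)}K^{1-\theta(c)}&\text{if }c<1,\\
\ell\,\ln(eK/\ell)&\text{if }c=1,\\
\ell&\text{if }c>1.
\end{cases}
\]
\end{theorem}

\subsubsection{Generalizing to aggregate feedback}

The panel of \cite{CHMV} sees only the total utility of its shortlist. Suppose that it sees this total plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. Suppose also that it has a Gaussian prior on $1/\beta_0$ and corrects by the posterior mean, truncated so that $\bt\in[0,1]$. Ties among $X$-candidates are broken by first impressions.

\begin{theorem}[\textbf{Less than twice the quota}]\label{thm:aggregate}
For this panel, let $T=o(n^2)$ and $\ell_t\equiv\ell$ with $1\le\ell<k$. With $\kappa=\|\max\{\ell,\mathrm{Bin}(k,\rho)\}\|$,
\[
\frac{\E[N_T]}{T}\to\ell\cdot\frac{\kappa+K}{\kappa+\ell}<2\ell.
\]
\end{theorem}

\section{Overview of proof techniques}

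We measure time by the number of $X$-candidates selected. On this clock the panel's accumulated evidence is a centered random walk $S$ that does not depend on the policy. In a large pool, essentially only its sign matters. The draft is fair when $S$ is positive and empty when $S$ is negative. So the walk advances by itself above zero, while each step below zero costs one mandated seat. A policy decides only how fast the walk runs and where it stops.

After rescaling, a policy becomes a stopping time $\zeta\le1$ of a Brownian motion, with
\[
r=\E\zeta\qquad\text{and}\qquad f\ge\E\int_0^\zeta\one\{B_u<0\}\,du=\E(B_\zeta^-)^2.
\]
Now let the motion continue to time $1$. No policy can change the value $\E(B_1^-)^2=\frac12$. This value must be accounted for by the depth $B_\zeta^-$, which the regulator has paid for, or by the remaining time $1-\zeta$, which is the group's shortfall. The function $\Psi$ combines the two, and its concavity gives Theorem~\ref{thm:informed}.

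A counting policy cannot choose the depth at which it stops. It knows only how long the walk has been negative, and given this age $a$ the depth is $\sqrt a\,R$. An exact identity (Fact~\ref{fact:identity}) and Minkowski's inequality then give the square law. The main technical step is to show that head counts leak no more than this, for an arbitrary regular panel (Lemma~\ref{lem:rayleigh}). Equality in Minkowski's inequality requires the age to be proportional to the remaining time, which is the ending condition of the sunset policy.

\section{Limitations}

\paragraph{Model.} The groups are exactly equal, the majority is evaluated without error, and the bias has one parameter. Our panels are statistical estimators; we do not analyze the particular update rule of \cite{CHMV} under noise. The two trade-offs are not claimed for panels that forget, explore deliberately, or follow \eqref{eq:perturbed}.

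\paragraph{Regime.} Our results are limits in which the panel's standard error is much larger than the gaps between top candidates. They do not cover unbounded utilities. Nor do they describe the experiment in \cite{CHMV}, where the noise was small. Finally, our cost is the number of decisions that the regulator overrides. Very little utility is at stake in this regime.

\section{Proofs of main theoretical results}

\subsection{Additional notation and standard facts}

Let $\xi_i=\psi(W_i)$, $S_i=\xi_1+\dots+\xi_i$, and $e_N=N\ln b_N-\sigma S_N$. Round $t$ \emph{starts} at the index $N_{t-1}$ and \emph{covers} the indices $N_{t-1}\le i<N_t$, one for each of its $J_t$ seats.

Let $V_t$ be the number of $X$-candidates among the $k$ highest latent utilities in round $t$. These variables are i.i.d.\ hypergeometric, with mean $\rho k$ and $\Pr[V_t=0]\le(1-\rho)^k$. They converge in distribution to $\mathrm{Bin}(k,\rho)$.

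Let $\cF_i$ be generated by all pools, the regulator's randomness, and $W_1,\dots,W_i$. The number $J_t$ depends on the noise only through $W_1,\dots,W_{N_{t-1}}$. By induction each $N_t$ is a stopping time for $(\cF_i)$. Hence so is
\[
\tau=\min\{N_T,H\},\qquad\text{and}\qquad\E\tau=rH.
\]

We write $d_2$ for the $2$-Wasserstein distance, the least value of $\|X-X'\|$ over couplings of two laws. Convergence in $d_2$ is equivalent to weak convergence together with convergence of second moments. For the next fact see \cite{RY}, and also \cite{AY} for part (iii).

\begin{fact}\label{fact:bm}
Let $\alpha_u=u-\sup\{v\le u:B_v\ge0\}$ be the age of the current negative excursion of $B$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item (Donsker, Skorokhod.) For any scale $H(n)\to\infty$, the processes for all $n$ can be realized on one space with $B$ so that, almost surely, $S_{\lfloor uH\rfloor}/\sqrt H\to B_u$ locally uniformly in $u$.
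\item (L\'evy.) $\int_0^1\one\{B_u>0\}\,du$ has the arcsine law, that of $\sin^2\phi$ for $\phi$ uniform on $[0,\pi/2]$.
\item For fixed $u$, conditionally on $(\alpha_v)_{v\le u}$, the variable $B_u^-$ has the law of $\sqrt{\alpha_u}\,R$.
\item Almost surely, if $B\le0$ on an open interval, then $B<0$ on it.
\item (It\^o.) For a bounded stopping time $\zeta$, $\E(B_\zeta^-)^2=\E\int_0^\zeta\one\{B_u<0\}\,du$.
\end{enumerate}
\end{fact}

\begin{fact}\label{fact:identity}
For $a,q\ge0$ and independent $R$ and $Z$,
\[
\E\Big[\big((\sqrt a\,R+\sqrt q\,Z)^+\big)^2\Big]=\tfrac12\big(\sqrt a+\sqrt{a+q}\big)^2 .
\]
\end{fact}
\begin{proof}
The case $a=0$ is clear, so let $a>0$. By It\^o's formula the left side is $2a+\int_0^q\Pr[\sqrt aR+\sqrt sZ>0]\,ds$. The integrand equals $\frac12+\frac12\E e^{-sZ^2/(2a)}=\frac12+\frac12\sqrt{a/(a+s)}$. The total is $a+q/2+\sqrt{a(a+q)}$.
\end{proof}

\subsection{Reduction to a stopped random walk}

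\begin{lemma}[\textbf{The sign of the walk determines the draft}]\label{lem:sign}
Let $T=o(n^2)$. There are a number $h=o(\sqrt T)$, an event $\cE$ of probability $1-o(1)$, and a set of \emph{exceptional} pools of probability $o(1)$, none depending on the policy, such that on $\cE$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $|S_i-S_j|\le h$ whenever $i,j\le kT$ and $|i-j|\le k$;
\item if round $t$ starts at $N\le kT$ and $S_N>h$, then $D_t=V_t$;
\item if round $t$ starts at $N\le kT$, $S_N<-h$, and the pool is not exceptional, then $D_t=0$.
\end{enumerate}
If $T=o(n^2/\ln^2n)$, the probability of an exceptional pool can be taken to be $n^{-\omega(1)}$.
\end{lemma}

\begin{proof}
Let $\cE$ be the event that $\max_{N\le kT}|e_N|\le\sigma h/2$ and $\max_{i\le kT}|\xi_i|\le h/k$. Both maxima are $o_P(\sqrt T)$, the first by regularity and the second because $\E\xi_1^2<\infty$. So $\Pr[\cE]\to1$ for some $h=o(\sqrt T)$. Since $T/n=o(\sqrt T)$, we may enlarge $h$ so that $nh/T\to\infty$. If $T=o(n^2/\ln^2n)$, we may also arrange that $nh/(T\ln n)\to\infty$.

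Put $\delta=\sigma h/(2kT)$, so that $\delta\to0$ and $n\delta\to\infty$. Call a pool exceptional if fewer than $k$ of its $Y$-candidates have utility above $e^{-\delta}$. Each has such a utility with probability $\Omega(\delta)$. By the Chernoff bound, a pool is exceptional with probability $e^{-\Omega(n\delta)}$.

Part (i) is immediate. If $S_N>h$, then $\ln b_N>0$, so $\bt=1$ and (ii) holds. If $S_N<-h$, then $\ln b_N<-\sigma h/(2N)\le-\delta$. Every $X$-candidate then has observed utility below $e^{-\delta}$, which gives (iii).
\end{proof}

Since $h=o(\sqrt T)$, the central limit theorem gives, for every constant $C$,
\begin{equation}\label{eq:nearzero}
\E\big[\#\{i\le kT:\ |S_i|\le Ch\}\big]=o(T).
\end{equation}
When $T=o(n^2/\ln^2n)$, we write $\cG$ for the event that $\cE$ holds and none of the $T$ pools is exceptional. It has probability $1-o(1)$.

\begin{lemma}[\textbf{Two bounds on the stopping depth}]\label{lem:depth}
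Let $T=o(n^2)$, and let $Z$ be independent of the process. For every informed policy,
\begin{align}
\E(S_\tau^-)^2&\le(f+o(1))\,H,\label{eq:paid}\\
\big\|(S_\tau^-+\sqrt{H-\tau}\,Z)^+\big\|&\ge(2^{-1/2}-o(1))\sqrt H.\label{eq:continue}
\end{align}
\end{lemma}

\begin{proof}
On $\cE$, consider an index $i<\tau$ with $S_i<-2h$. By Lemma~\ref{lem:sign}(i), the round that covers it starts with $S<-h$. Unless its pool is exceptional, its draft is empty and all of its $J_t$ seats are mandated. With \eqref{eq:nearzero}, this gives
\begin{equation}\label{eq:negtime}
\E\big[\#\{i<\tau:S_i<0\}\big]\le\E M_T+o(T).
\end{equation}
Let $F(x)=(x^-)^2$. Taylor's formula gives
\[
F(x+\xi)-F(x)-F'(x)\xi=\xi^2\int_0^12(1-s)\,\one\{x+s\xi<0\}\,ds .
\]
The right side is at most $\xi^2$, and it vanishes if $|\xi|<x$. Hence
\[
\E F(x+\xi_1)-F(x)\le\one\{x<0\}+\omega(x),\qquad\text{where }\omega(x)=\E\big[\xi_1^2\,\one\{|\xi_1|\ge|x|\}\big].
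\]
Since $\{\tau>i\}\in\cF_i$, summing over the steps before $\tau$ gives
\[
\E F(S_\tau)\le\E\big[\#\{i<\tau:S_i<0\}\big]+\sum_{i<H}\E\,\omega(S_i).
\]
The last sum is $o(H)$, because $\omega\le1$, $\omega$ vanishes at infinity, and $|S_i|\to\infty$ in probability. Together with \eqref{eq:negtime}, this proves \eqref{eq:paid}.

Next, $S_H^-\le(S_\tau^--(S_H-S_\tau))^+$. Given $\cF_\tau$, the increment $S_H-S_\tau$ is a sum of $H-\tau$ fresh steps. By the central limit theorem, $\max_{i\le H}d_2(S_i,\sqrt i\,Z)=o(\sqrt H)$. So replacing the increment by $-\sqrt{H-\tau}\,Z$ changes the norm by $o(\sqrt H)$. The same estimate gives $\|S_H^-\|=(2^{-1/2}+o(1))\sqrt H$, and \eqref{eq:continue} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:square}(a)}

\begin{lemma}[\textbf{A counting policy stops at a Rayleigh depth}]\label{lem:rayleigh}
Let $T=o(n^2/\ln^2n)$ and $\eps>0$. For every counting policy there are, on an extension of the probability space, random variables $a,q\in[0,H]$ and a Rayleigh variable $R$ independent of $(a,q)$ such that
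\[
\|S_\tau^--\sqrt a\,R\|\le(3\eps+o(1))\sqrt H\qquad\text{and}\qquad\E|H-\tau-q|=o(H).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:square}(a), assuming Lemma~\ref{lem:rayleigh}]
By \eqref{eq:paid},
\[
\sqrt{2\E a}=\|\sqrt aR\|\le(\sqrt f+3\eps+o(1))\sqrt H.
\]
Also $\E q=(1-r+o(1))H$ and $\|\sqrt{H-\tau}-\sqrt q\|=o(\sqrt H)$. Take $Z$ independent of everything else. By \eqref{eq:continue}, Fact~\ref{fact:identity}, and Minkowski's inequality,
\[
(2^{-1/2}-3\eps-o(1))\sqrt H\le\big\|(\sqrt aR+\sqrt qZ)^+\big\|
=\frac{\|\sqrt a+\sqrt{a+q}\|}{\sqrt2}
\le\frac{\sqrt{\E a}+\sqrt{\E a+\E q}}{\sqrt2}.
\]
The pair $(r,f)$ is bounded and $\eps$ is arbitrary. So each limit point of $(r,f)$ satisfies
\[
1\le\sqrt{f/2}+\sqrt{f/2+1-r}.
\]
If $f\ge\frac12$, then $f\ge r^2/2$. Otherwise, subtract $\sqrt{f/2}$ and square to get $r\le\sqrt{2f}$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:rayleigh}}

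For $x>0$, let $\cQ_{x,a}$ be the law of $x-S_a$ conditioned on $x-S_i>0$ for all $i\le a$. We need a variant of the classical limit theorem for conditioned walks~\cite{Bol}.

\begin{proposition}\label{prop:conditioned}
For every $\eps>0$ there is an $\eta\in(0,\eps)$ such that, for all large $H$, all integers $0\le a\le H$, and all $x\in[\eta\sqrt H,2\eta\sqrt H]$, we have $d_2(\cQ_{x,a},\sqrt aR)\le\eps\sqrt H$.
\end{proposition}

\begin{proof}
Let $\cM_{z,s}$ be the law of $z+B_s$ conditioned on $z+B$ being positive on $[0,s]$. By the reflection principle, $\cM_{v,1}$ has density proportional to $e^{-w^2/2}\sinh(vw)$ on $w>0$. Let $\Delta(v)=d_2(\cM_{v,1},R)$.

For $v\le1$ we have $w\le\sinh(vw)/v\le\sinh w$. So $\Delta$ is bounded on $(0,1]$, and by dominated convergence $\Delta(v)\to0$ as $v\to0$. For $v\ge1$ the conditioning event has probability at least $\Pr[|Z|<1]$, so $\Delta(v)=O(v)$. Thus $\Delta(v)\le\eps/4+Cv$ for all $v>0$ and some $C=C(\eps)\ge1$. By scaling,
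\[
d_2(\cM_{z,s},\sqrt sR)\le\eps/4+Cz\qquad\text{for all }s\in[0,1].
\]
Take $\eta=\eps/(8C)$, so that this is at most $\eps/2$ for $z\le2\eta$.

If the claim fails, it fails along a sequence with $a/H\to s\in[0,1]$ and $x/\sqrt H\to z\in[\eta,2\eta]$. The limiting conditioning event has positive probability and a null boundary. So, by Donsker's theorem, $\cQ_{x,a}$ scaled by $1/\sqrt H$ converges weakly to $\cM_{z,s}$. Second moments converge too, because $S_a^2/H$ is uniformly integrable and the conditioning probabilities are bounded below. The convergence therefore holds in $d_2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rayleigh}]
Take $\eta$ from Proposition~\ref{prop:conditioned} and put $\lambda=\eta\sqrt H$. For large $n$ we have $\lambda>h$. Let $s'_0=0$, and for $j\ge1$ define the stopping times
\[
s_j=\min\{i>s'_{j-1}:S_i\le-2\lambda\},\qquad s'_j=\min\{i>s_j:S_i\ge-\lambda\}.
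\]
Call $[s_j,s'_j)$ the $j$-th \emph{spell}.

\emph{Step 1: make the spells silent.} Run an auxiliary process with the same pools, noise, and policy, but with $D_t$ set to $0$ whenever round $t$ starts in a spell. Let $\tau'$ be its value of $\min\{N_T,H\}$, and put $q=H-\tau'$. Then $\tau'$ is a stopping time, and $\tau'=\tau$ on $\cG$ by Lemma~\ref{lem:sign}(iii). So $\E|H-\tau-q|=o(H)$.

For any stopping time $\hat\tau\le H$ we have $S_{\hat\tau}^2\le\E[S_H^2\mid\cF_{\hat\tau}]$. Hence all the variables $S_{\hat\tau}^2/H$ form a uniformly integrable family. It follows that $\|S_\tau-S_{\tau'}\|=o(\sqrt H)$.

\emph{Step 2: a stop within a spell is decided when the spell begins.} Let $\tau_j$ be the value that $\tau'$ would take if $D_t$ were also set to $0$ in every round starting at or after $s_j$. A counting policy reacts only to the numbers $D_t$, so $\tau_j$ is $\cF_{s_j}$-measurable. The two processes agree in all rounds starting before $s'_j$, so $\min\{\tau',s'_j\}=\min\{\tau_j,s'_j\}$. Therefore
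\[
\{s_j\le\tau'<s'_j\}=\{s_j\le\tau_j\}\cap\{S_i<-\lambda\text{ for all }s_j<i\le\tau_j\},
\]
and $\tau'=\tau_j$ on this event.

\emph{Step 3: couple.} Let $x_j=-\lambda-S_{s_j}\in[\lambda,\lambda+|\xi_{s_j}|]$, and let $\cA_j=\{s_j\le\tau'<s'_j\}\cap\{x_j\le2\lambda\}$. These events are disjoint. Put $a=\tau_j-s_j$ on $\cA_j$, and $a=0$ outside their union.

Conditionally on $\cF_{s_j}$ and $\cA_j$, the pair $(a,q)$ is determined. By Step 2 and the strong Markov property, $-\lambda-S_{\tau'}$ then has law $\cQ_{x_j,a}$. Couple it optimally to $\sqrt aR$, using quantiles. Outside $\bigcup_j\cA_j$, draw $R$ independently. In all cases $R$ is Rayleigh given $(a,q)$, so it is independent of $(a,q)$.

On $\cA_j$ we have $S_{\tau'}^-=\lambda+(-\lambda-S_{\tau'})$. Outside $\bigcup_j\cA_j$ we have $S^-_{\tau'}<2\lambda$, unless $|\xi_i|>\lambda$ for some $i\le H$. That event has probability $o(1)$, so by uniform integrability it contributes $o(\sqrt H)$ to the norm. Proposition~\ref{prop:conditioned} now gives
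\[
\|S_{\tau'}^--\sqrt aR\|\le2\lambda+\eps\sqrt H+o(\sqrt H).
\]
Since $\lambda\le\eps\sqrt H$, Step 1 completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:square}(b)}

We first analyze the limit of the sunset policy. Let $\zeta(y)=\inf\{u\in[0,1]:\alpha_u\ge y(1-u)\}$.

\begin{lemma}\label{lem:limitpolicy}
For $y>0$, we have $\E[1-\zeta(y)]=(\sqrt{1+y}-\sqrt y)^2$ and $\E\int_0^{\zeta(y)}\one\{B_u<0\}\,du=2y\,\E[1-\zeta(y)]$.
\end{lemma}

\begin{proof}
Write $\zeta=\zeta(y)$ and $q=1-\zeta$. The process $\alpha$ is right-continuous and has no upward jumps, so $\alpha_\zeta=yq$. The time $\zeta$ depends only on $\alpha$. Round it up to a dyadic grid, apply Fact~\ref{fact:bm}(iii) at each grid point, and let the mesh tend to zero. This shows that, given $\zeta$, the depth $B_\zeta^-$ has the law of $\sqrt{yq}\,R$. Fact~\ref{fact:bm}(v) gives the second claim.

If $\zeta<1$ then $B_\zeta<0$, and if $\zeta=1$ then $B_1^-=0$. By the strong Markov property and Fact~\ref{fact:identity},
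\[
\tfrac12=\E(B_1^-)^2=\E\Big[\big((\sqrt{yq}\,R+\sqrt q\,Z)^+\big)^2\Big]=\tfrac12\big(\sqrt y+\sqrt{1+y}\big)^2\,\E q.
\]
This is the first claim.
\end{proof}

Call the rounds before the policy ends \emph{active}. Let $\nu$ be the smaller of $H$ and the number of seats obtained in active rounds. Then $\tau\ge\nu$. We work on the space given by Fact~\ref{fact:bm}(i).

\begin{lemma}\label{lem:sunset}
For the sunset policy with fixed $y$ and $L$, and $T=o(n^2/\ln^2n)$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item on the event that all $T$ rounds are active, $\nu\ge H-o_P(T)$;
\item $\E M_T\le\E[\#\{i<\nu:S_i<0\}]+kT(1-\rho)^{kL}+o(T)$;
\item for $0<y_1<y<y_2$, we have $\zeta(y_1)-o_P(1)\le\nu/H\le\zeta(y_2)+o_P(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work on $\cG$.

(i) Let $\chi_t=\one\{S_{N_{t-1}}>h\}$. An active round satisfies
\begin{equation}\label{eq:progress}
J_t\ge\rho k+\chi_t(V_t-\rho k)
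\end{equation}
unless $\chi_t=0$ and $\ell_t=0$. In that case, if $t\ge L$, one of the last $L$ drafts was not empty. Its round started with $S\ge-h$, so $|S_{N_{t-1}}|\le Lh$.

At most $L$ active rounds start at any one index, since $L$ empty drafts trigger the quota. So, by \eqref{eq:nearzero}, inequality \eqref{eq:progress} fails in only $o_P(T)$ active rounds. The terms $\chi_t(V_t-\rho k)$ are bounded martingale differences, so their sum is $o_P(T)$. Summing \eqref{eq:progress} proves (i).

(ii) Consider a round with a positive quota, starting at $N$. It covers only indices below $\nu+k$. If $S_N\le Lh$, these indices have $S_i\le(L+1)h$. By \eqref{eq:nearzero}, rounds of this kind contribute at most $\E[\#\{i<\nu:S_i<0\}]+o(T)$.

If $S_N>Lh$, each of the last $L$ rounds started with $S>h$ and had an empty draft. So $V=0$ in all of them. The expected number of rounds of this kind is at most $T(1-\rho)^{kL}$, and each has at most $k$ mandated seats.

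(iii) The longest run of rounds with $V_t=0$ has length $o_P(T)$. Every subsequence has a further subsequence along which, almost surely, this length and the error in (i) are $o(T)$, and $\cG$ eventually holds. Fix such an outcome and a limit point $u$ of $\nu/H$. It suffices to show that $\zeta(y_1)\le u\le\zeta(y_2)$.

For the first inequality we may assume $u<1$. By (i), the policy ended at the index $\nu$. So all rounds starting in $(\nu-y(H-\nu),\nu)$ had empty drafts. Suppose that $B$ were positive somewhere in $(u-y(1-u),u)$. Then $\Omega(T)$ consecutive such rounds would start with $S>h$, and would have $V_t=0$, which is impossible. By Fact~\ref{fact:bm}(iv), $B<0$ on this interval. For $v$ slightly below $u$, we get $\alpha_v\ge y(1-u)-(u-v)\ge y_1(1-v)$. Hence $\zeta(y_1)\le u$.

For the second inequality we may assume $w=\zeta(y_2)<1$. Fix $y'\in(y,y_2)$. On the interval $I=[w-y'(1-w),w]$, the path $B$ is negative and bounded away from zero. So for large $n$, every round starting in $HI$ has an empty draft. If $\nu>wH$, the last of these rounds is active and starts at some $N\ge wH-k$. In that round $C_t\ge y'(1-w)H-2k\ge y(H-N)$, so the policy would have ended. Hence $\nu\le wH$.
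\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:square}(b)]
Almost surely, $B_u\ne0$ for almost every $u$. So Lemma~\ref{lem:sunset} and bounded convergence give
\[
\liminf r\ge\E\zeta(y_1),\qquad\limsup f\le\E\int_0^{\zeta(y_2)}\one\{B_u<0\}\,du+\frac{(1-\rho)^{kL}}{\rho}.
\]
The formulas in Lemma~\ref{lem:limitpolicy} are continuous in $y$, so we may let $y_1,y_2\to y$. For $y=r_0^2/(4(1-r_0))$, we have $(\sqrt{1+y}-\sqrt y)^2=1-r_0$ and $2y(1-r_0)=r_0^2/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:informed}}

\begin{proof}
(a) The function $\Psi$ is continuous, increasing in $p$, and homogeneous of degree one. Let $\Phi$ and $\varphi$ be the distribution function and density of $Z$, and let $x=\sqrt p$. Then
\[
\frac{\partial}{\partial p}\Psi(p,1)=\frac{\E(x+Z)^+}{x}=\Phi(x)+\frac{\varphi(x)}{x}.
\]
The right side has derivative $-\varphi(x)/x^2<0$ in $x$. So $\Psi(\cdot,1)$ is concave, and $\Psi(p,q)=q\,\Psi(p/q,1)$ is jointly concave. By \eqref{eq:continue}, Jensen's inequality, and \eqref{eq:paid},
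\[
\big(\tfrac12-o(1)\big)H\le\E\,\Psi\big((S_\tau^-)^2,H-\tau\big)\le H\,\Psi\big(f+o(1),1-r\big).
\]
So each limit point of $(r,f)$ has $\Psi(f,1-r)\ge\frac12$. If $r=1$, this says that $f\ge\frac12$.

Since $(\sqrt p+\sqrt qZ)^+\le\sqrt p+\sqrt qZ^+$, we have $\Psi(p,q)\le p+\sqrt{2pq/\pi}+q/2$. Hence $r\le2f+\sqrt{8f(1-r)/\pi}$. If $f<r^2/3$, then dividing by $r$ and using the AM--GM inequality gives the contradiction
\[
1<\frac{2r}{3}+\sqrt{\frac{8(1-r)}{3\pi}}\le\frac{2r}{3}+\frac{2(1-r)}{3}+\frac1\pi<1 .
\]

(b) Fix $x>0$. The policy ends at the first round whose start $N$ has $N\ge H$ or $S_N\le-x\sqrt{H-N}$. Until then, it sets the quota $\lceil\rho k\rceil$ if $S_N\le h$, and $0$ otherwise. Define $\nu$ as before.

On $\cE$, every active round satisfies \eqref{eq:progress}, and every round with a positive quota covers only indices with $S_i\le2h$. So Lemma~\ref{lem:sunset}(i) holds, and so does Lemma~\ref{lem:sunset}(ii) without its middle term.

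Let $\zeta_x=\min\{1,\inf\{u\le1:B_u\le-x\sqrt{1-u}\}\}$. Pass to subsequences as before, and let $u$ be a limit point of $\nu/H$. If $u<1$, the policy ended at $\nu$, so $B_u\le-x\sqrt{1-u}$. Thus $\zeta_x\le u$ in all cases. If $x'>x$ and $w=\zeta_{x'}<1$, then $B_w<-x\sqrt{1-w}$. For large $n$, any round starting in $[wH-k,wH]$ then meets the ending condition. Thus $u\le\zeta_{x'}$ in all cases.

Finally, $B^-_{\zeta_x}=x\sqrt{1-\zeta_x}$. Put $g(x)=\Psi(x^2,1)$. The strong Markov property gives $\frac12=\E(B_1^-)^2=g(x)\,\E[1-\zeta_x]$. Using Fact~\ref{fact:bm}(v) and letting $x'\to x$, we obtain
\[
\liminf r\ge r_0:=1-\frac1{2g(x)},\qquad\limsup f\le f_0:=\frac{x^2}{2g(x)} .
\]
By homogeneity, $\Psi(f_0,1-r_0)=\frac12$. As $g$ increases continuously from $\frac12$ to $\infty$, every $r_0\in(0,1)$ arises.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rooney}}\label{sec:proofrooney}

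\begin{lemma}[\textbf{Change of clock}]\label{lem:clock}
Let $m$ be a measurable function bounded between positive constants, and let $\Gamma(x)=\int_0^xdu/m(B_u/\sqrt u)$. If random variables $x_n\ge0$ satisfy $\Gamma(x_n)\to1$ in probability, then $x_n\Rightarrow1/\Gamma(1)$. If $m$ equals $m_+$ on $(0,\infty)$ and $m_-$ elsewhere, then $\Gamma(1)$ has the law of $A/m_++(1-A)/m_-$, and $\E[1/\Gamma(1)]=\sqrt{m_+m_-}$.
\end{lemma}

\begin{proof}
The inverse $\Gamma^{-1}$ is Lipschitz, so $x_n-\Gamma^{-1}(1)\to0$ in probability. By Brownian scaling,
\[
\Pr[\Gamma^{-1}(1)\ge x]=\Pr[\Gamma(x)\le1]=\Pr[x\,\Gamma(1)\le1].
\]
The rest follows from Fact~\ref{fact:bm}(ii) and the formula $\frac2\pi\int_0^{\pi/2}\frac{d\phi}{p\sin^2\phi+q\cos^2\phi}=\frac1{\sqrt{pq}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rooney}]
Kolmogorov's maximal inequality on dyadic blocks gives $\sup_{N\ge s}|S_N|/N=O_P(s^{-1/2})$. With regularity, this yields
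\begin{equation}\label{eq:tail}
\sup_{N\ge s}|\ln b_N|=O_P(s^{-1/2}).
\end{equation}
Since $N_{T-1}\ge T-1$, the claim about $\beta^{(T)}$ follows.

Let $z_i=S_i/\sqrt i$, with $z_0=0$. Let $m(z)=K$ for $z>0$ and $m(z)=\ell$ otherwise. Let $J_t^*=\max\{\ell,V_t\}$ if $S_{N_{t-1}}>0$, and $J_t^*=\ell$ otherwise. Since $\ell\ge1$, at most one round starts at each index. By Lemma~\ref{lem:sign} and \eqref{eq:nearzero}, $J_t=J_t^*$ in all but $o_P(T)$ rounds.

Given the noise and the earlier pools, $J_t^*/m(z_{N_{t-1}})$ is bounded and has mean $1+o(1)$, uniformly. By the orthogonality of martingale differences,
\begin{equation}\label{eq:clock}
\sum_{t\le T}\frac{J_t}{m(z_{N_{t-1}})}=T+o_P(T).
\end{equation}
The left side equals $T\int_0^{N_T/T}du/m(z_{i(u)})$, where $i(u)$ is the start of the round covering $\lfloor uT\rfloor$. Note that $|i(u)-uT|\le k$.

Apply Fact~\ref{fact:bm}(i) with scale $T$. For each $u>0$, we have $z_i\to B_u/\sqrt u$ uniformly over $|i-uT|\le k$. Since $m$ is monotone, almost surely it is continuous at $B_u/\sqrt u$ for almost every $u$. By bounded convergence, \eqref{eq:clock} becomes $\Gamma(N_T/T)=1+o_P(1)$. Lemma~\ref{lem:clock} gives the limit law. The means converge because $N_T/T\le k$.
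\end{proof}

\subsection{Proof of Theorem~\ref{thm:repeal}}

\begin{proof}
(a) Choose an integer $T'$ with $T'/T_0\to\infty$, $T'=o(T)$, and $T'=o(n^2/\ln^2n)$. Apply Lemma~\ref{lem:sign} with $T'$ in place of $T$. Since $T\le n^{O(1)}$, with probability $1-o(1)$ the event $\cE$ holds and none of the $T$ pools is exceptional.

The fraction of indices $i<kT'$ with $S_i<-2h$ converges in distribution to the arcsine law, which has no atom at zero. So with probability $1-o(1)$ there are more than $kT_0$ such indices. If $N_T\ge kT'$, each of them is covered by a round with an empty draft, and so $M_T>kT_0$. But $M_T\le kT_0$. Hence $N_T<kT'=o(T)$ with probability $1-o(1)$.

(b) Choose $\delta'$ with $\delta'\sqrt{T_0}\to\infty$ and $n\delta'\to0$. By \eqref{eq:tail}, with probability $1-o(1)$ we have $\bt\ge1-\delta'$ for all $t>T_0$. The draft is then the true top $k$, unless the $k$-th and $(k+1)$-st largest latent utilities are within $\delta'$ of each other.

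With probability $1-o(1)$ both lie in $[1-u_0,1]$, where the distribution function of $\cP$ is Lipschitz. This function maps their gap to a uniform spacing, which has law $\mathrm{Beta}(1,n)$. So the gap is at most $\delta'$ with probability $O(n\delta')+o(1)=o(1)$.
\end{proof}

\section{Proofs of generalizations of theoretical results}

\subsection{Generalization to panels that can favor the group}

Without the cap, parts (i) and (iii) of Lemma~\ref{lem:sign} are unchanged, and part (ii) becomes $D_t\ge V_t$. The proofs of Theorems~\ref{thm:square} and~\ref{thm:informed} use only this inequality.

For Theorem~\ref{thm:rooney}, also call a pool exceptional if fewer than $k$ of its $X$-candidates have utility above $e^{-\delta}$. On $\cE$, if $S_N>h$ then $b_N>e^\delta$. So $D_t=k$ unless the pool is exceptional, and the proof applies with $k$ in place of $V_t$. \qed

\subsection{Generalization to random bias and a burden of proof}

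Let $\mu$ be the standard Gaussian measure, and define
\[
\theta(c)=\inf\Big\{\tfrac12\textstyle\int F'^2\,d\mu\ :\ \int F^2\,d\mu=1,\ F=0\text{ on }(-\infty,c]\Big\}.
\]
The process $U_s=e^{-s/2}B_{e^s}$ is a stationary Ornstein--Uhlenbeck process, with generator $\frac12(F''-zF')$ and Dirichlet form $\frac12\int F'^2d\mu$. Since $H^1(\mu)$ embeds compactly in $L^2(\mu)$, the infimum is attained at some $F_c\ge0$. It satisfies $\frac12(F_c''-zF_c')=-\theta(c)F_c$ on $(c,\infty)$.

\begin{proposition}\label{prop:theta}
The function $\theta$ is positive, strictly increasing, and locally Lipschitz, with $\theta(0)=\frac12$ and $\theta(1)=1$.
\end{proposition}

\begin{proof}
It is positive because $F_c$ is not constant, and it is nondecreasing by definition. If $\theta(c)=\theta(c')$ with $c<c'$, then $F_{c'}$ is a minimizer for $c$. It then solves the equation on $(c,\infty)$ and vanishes on $(c,c')$, which forces $F_{c'}=0$, a contradiction.

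Substituting $F(z)=v(z-c)\varphi(z)^{-1/2}$ gives
\[
\theta(c)=\inf_v\int_0^\infty\Big(\tfrac12v'(x)^2+\big(\tfrac18(x+c)^2-\tfrac14\big)v(x)^2\Big)dx,
\]
over smooth $v$ with compact support in $(0,\infty)$ and $\int v^2=1$. So $\theta(c)-c^2/8$ is a real-valued infimum of affine functions of $c$. It is concave, and hence locally Lipschitz.

Finally, $z$ on $(0,\infty)$ and $z^2-1$ on $(1,\infty)$ are Dirichlet eigenfunctions with eigenvalues $\frac12$ and $1$. Being positive, they are not orthogonal to $F_0$ and $F_1$. So these eigenvalues are $\theta(0)$ and $\theta(1)$.
\end{proof}

\begin{lemma}\label{lem:smallball}
Let $\Lambda=\int_0^1\one\{B_u\le c\sqrt u\}\,du$. Then $\Pr[\Lambda\le\eps]\asymp\eps^{\theta(c)}$ for $\eps\in(0,1]$, with constants depending only on $c$.
\end{lemma}

\begin{proof}
By monotonicity, it suffices to take $\eps=e^{-j}$ for an integer $j\ge1$. Write $\theta=\theta(c)$. If $U>c$ on $[-j,0]$, then $\Lambda\le e^{-j}$. By the spectral theorem for $U$ killed at $c$, this event has probability at least $(\int F_c\,d\mu)^2e^{-\theta j}$.

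For the upper bound, define for $\gamma\ge1$
\[
\theta_\gamma=\min\Big\{\tfrac12\textstyle\int F'^2\,d\mu+\gamma\int_{z\le c}F^2\,d\mu\ :\ \int F^2\,d\mu=1\Big\}\in[0,\theta].
\]
By scaling, $e^j\Lambda$ has the law of
\[
\int_0^{e^j}\one\{B_u\le c\sqrt u\}\,du\ \ge\ \sum_{i=0}^{j-1}e^i\int_i^{i+1}\one\{U_s\le c\}\,ds .
\]
The Feynman--Kac operator for one unit of time with killing rate $\gamma\one\{z\le c\}$ has norm $e^{-\theta_\gamma}$ on $L^2(\mu)$. Therefore
\[
\Pr[\Lambda\le e^{-j}]\le e\cdot\E\exp(-e^j\Lambda)\le e\cdot\exp\Big(-\sum_{i=0}^{j-1}\theta_{e^i}\Big).
\]
It remains to show that $\theta-\theta_\gamma=O(\gamma^{-1/4})$, since these errors are summable over $\gamma=e^i$.

Let $\gamma>\theta$ and let $F$ attain $\theta_\gamma$. Then $\int_{z\le c}F^2d\mu\le\theta/\gamma$. Put $s=\gamma^{-1/4}$. Multiply $F$ by the cutoff that is $0$ below $c-s$, is $1$ above $c$, and is linear in between. Using the product as a test function for $\theta(c-s)$ gives
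\[
\sqrt{2\theta(c-s)\,(1-\theta/\gamma)}\le\sqrt{2\theta_\gamma}+s^{-1}\sqrt{\theta/\gamma}.
\]
By Proposition~\ref{prop:theta}, $\theta(c-s)=\theta-O(s)$. Hence $\theta_\gamma\ge\theta-O(\gamma^{-1/4})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:burden}]
Parts (ii) and (iii) of Lemma~\ref{lem:sign} hold, with the same proof, when $S_N$ is replaced by $S_N+\sqrt N\,G_t$. Each $G_t$ is a fresh draw, and at most one round starts at each index. So the expected number of rounds with $|S_N+\sqrt NG_t|\le h$ is at most $\sum_{i\le kT}\Pr[|S_i+\sqrt i\,G|\le h]$. This is $o(T)$, because $z_i+G$ converges to a law without atoms.

Define $J_t^*$ as in Section~\ref{sec:proofrooney}, using the sign of $S_N+\sqrt NG_t$. For $t\ge2$, its mean given the noise and the earlier rounds is $m(z_{N_{t-1}})+o(1)$, and $m$ is monotone. The rest of that proof gives the limit law.

Now let $G=-c$ and $s=\ell/K\le1$. The limit of $\E N_T/T$ is $\ell\,\E[1/(\Lambda+s(1-\Lambda))]$. The denominator lies between $\max\{\Lambda,s\}$ and twice this value. By Lemma~\ref{lem:smallball},
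\[
\E\frac1{\max\{\Lambda,s\}}=1+\int_s^1\frac{\Pr[\Lambda\le\eps]}{\eps^2}\,d\eps\ \asymp\ 1+\int_s^1\eps^{\theta(c)-2}\,d\eps .
\]
The three cases follow from Proposition~\ref{prop:theta}.
\end{proof}

\subsection{Generalization to aggregate feedback}

\begin{proof}[Proof of Theorem~\ref{thm:aggregate}]
Let $u_t>0$ be the total latent utility of the $X$-candidates selected in round $t$, let $\eta_t$ be the noise, and let $Q_t=\sum_{s\le t}u_s^2\le k^2t$. After subtracting the known utility of the $Y$-candidates, the panel observes $u_t+\eta_t$ with regressor $\beta_0u_t$. The Gaussian posterior mean gives, before truncation,
\[
\beta^{(t+1)}=1+\frac{\sum_{s\le t}u_s\eta_s-c_1}{c_2+Q_t},
\]
for constants $c_1\in\R$ and $c_2>0$. Since $u_t$ is determined before $\eta_t$ is drawn, we may realize the noise as $\eta_t=\sigma(\tilde B(Q_t)-\tilde B(Q_{t-1}))/u_t$, where $\tilde B$ is a Brownian motion independent of the pools. The numerator is then $\sigma\tilde B(Q_t)-c_1$.

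Choose $h=o(\sqrt T)$ with $h\ge T^{1/4}$ and $nh/T\to\infty$, and let $n$ be large. If $\tilde B(Q_{t-1})>h$, then $\bt=1$. If $\tilde B(Q_{t-1})<-h$, then $1-\bt=\Omega(h/T)$. As in Lemma~\ref{lem:sign}, the draft is then empty outside a set of pools of probability $o(1)$. Outside another such set, the top $k$ $X$-candidates have utility above $1-n^{-1/2}$, so that $u_t^2=J_t^2-o(1)\ge\frac12$.

With probability $1-o(1)$, $\tilde B$ varies by at most $h$ on every subinterval of $[0,k^2T]$ of length $k^2$. So the number of rounds with $|\tilde B(Q_{t-1})|\le h$ is at most
\[
2\int_0^{k^2T}\one\{|\tilde B(q)|\le2h\}\,dq+o_P(T)=o_P(T).
\]
Thus, in all but $o_P(T)$ rounds, $J_t=\max\{\ell,V_t\}$ if $\tilde B(Q_{t-1})>0$, and $J_t=\ell$ otherwise.

Let $m$ equal $\kappa^2$ on $(0,\infty)$ and $\ell^2$ elsewhere. As in \eqref{eq:clock},
\[
T+o_P(T)=\sum_{t\le T}\frac{u_t^2}{m(\tilde B(Q_{t-1}))}=\int_0^{Q_T}\frac{dq}{m(\tilde B(q))}+o_P(T).
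\]
Lemma~\ref{lem:clock}, applied to $B_u=\tilde B(uT)/\sqrt T$, gives $\E Q_T/T\to\kappa\ell$.

Let $p_n$ be the expected fraction of rounds with $\tilde B(Q_{t-1})>0$. Since $V_t$ is independent of this event,
\[
\frac{\E Q_T}{T}=\ell^2+(\kappa^2-\ell^2)p_n+o(1),\qquad\frac{\E N_T}{T}=\ell+(K-\ell)p_n+o(1).
\]
As $\ell<k$, we have $\kappa>\ell$, so $p_n\to\ell/(\kappa+\ell)$. This gives the stated limit, which is below $2\ell$ because $K\le\kappa$.
\end{proof}

\section{Conclusion}

With noisy feedback and a large pool, removing a panel's bias and obtaining fair representation are different goals. For the regular panels of our model, the first happens at a rate independent of $n$. The second needs quotas for about $n^2$ rounds. Until then, the cost of a fraction $r$ of the fair share is $r^2/2$ for a regulator who counts heads, and little less for any other regulator. A modest Rooney Rule is an efficient way to obtain partial representation, but no quota policy reaches parity cheaply.

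Theorems~\ref{thm:burden} and~\ref{thm:aggregate} show that the panel's own practice also matters: how much proof it demands, and whether it evaluates its hires one by one. It would be interesting to find the exact trade-off when the panel is learning about both groups, or about several intersecting ones.

\end{document}
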